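# The Price of Heterogeneity in Cooperative Langevin Sampling from Federated Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A server can generate federated synthetic data by pooling the scores of local diffusion models and running the unadjusted Langevin algorithm on their mixture. The existing guarantee for this scheme deteriorates with the chi-squared divergence between clients, which is exponentially large when their data are well separated. We remove this dependence and determine what replaces it. For any $K$ log-concave clients in dimension $d$, the scheme reaches KL divergence $\delta$ in $\widetilde O(d\min\{K^2,d\}/\delta)$ rounds. No assumption is made on dissimilarity, mixing weights, smoothness or conditioning. We also prove a matching lower bound, up to logarithmic factors, for every stable annealing schedule. The worst-case cost of pooling scores is therefore quadratic in the number of clients until $K\approx\sqrt d$.

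## 1 Introduction

Federated learning (FL [2]) lets data owners collaborate without revealing their records, and its main obstacle is that their distributions differ. Hahn and Lee [1] proposed DfD, a method for generating synthetic data in this setting. Each client trains its own diffusion model. The server combines their predictions into the score of the mixture and takes one step of the unadjusted Langevin algorithm (ULA) per communication round.

The main theorem of [1] (Theorem 4.5 there) gives convergence in KL divergence under two conditions. Every client's energy must have the same scalar Hessian, and all pairwise chi-squared divergences must be at most some $\kappa$. The proof uses a log-Sobolev inequality (LSI) for the mixture [5, 6], so the bound on the number of rounds grows at least linearly in $\kappa$. Two unit Gaussians at distance $\Delta$ already have $\kappa=e^{\Delta^2}-1$. The guarantee is thus weakest in the non-IID regime that motivates the method.

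In this work, we show that the cost is governed by the number of clients, however dissimilar they are. Our contributions are as follows:

- We prove that $\widetilde O(d\min\{K^2,d\}/\delta)$ rounds give KL divergence $\delta$ for arbitrary log-concave clients. A companion bound in total variation (TV) allows $L^2$ score error (Theorem 4.4).
- We prove that the dependence on $K$, $d$ and $\delta$ is optimal for this algorithm, up to logarithmic factors (Theorem 5.1).
- We show that two noised log-concave laws have nearly equal scores and Hessians wherever they overlap (Lemma 4.1). This takes the place of the dissimilarity assumption.

## 2 Related Works

**Annealed Langevin sampling.** The server's update is annealed Langevin dynamics [3]. Some analyses require an LSI for the target or along the path [7, 8]. Guo, Tao and Chen [9] avoid isoperimetry by comparing path measures, at a cost of order $\delta^{-3}$. Table 1 lists the general bounds closest to ours. Dimension-uniform bounds are known for preconditioned dynamics on Gaussian mixtures under spectral conditions [12]. Faster rates are known for an underdamped variant on strongly log-concave paths [13].

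*Table 1: Rounds of annealed ULA for KL divergence $\delta$. Here $R^2$ is the second moment. The bound of [10] is for KL in the opposite direction.*

| | Assumptions | Rounds |
|---|---|---|
| [1] | common scalar Hessian, $\chi^2\le\kappa$ | bound at least linear in $\kappa$ |
| [10] | $L$-Lipschitz scores | $O(d(R^2\vee d)^2L^2/\delta^3)$ |
| [11] | Lipschitz scores, exponential moments | order $\delta^{-3}$ |
| This work | log-concave clients | $\widetilde\Theta(d\min\{K^2,d\}/\delta)$ |

**Composition and other samplers.** Mixtures of pre-trained diffusion models are studied in [14, 15]. Reverse-diffusion samplers use a different update and can be much faster. They need $\widetilde O(\sqrt d)$ queries in general [16], and nearly dimension-free rates hold for isotropic Gaussian mixtures [17]. Our results concern the ULA update analysed in [1].

**Techniques.** The first-order modified potential of ULA comes from backward error analysis [18], and a truncated potential of this kind is used in [19]. We split ULA into a drift and a heat flow as in [20]. We convert a probability-flow error into KL through the next noise injection, as in [21]. Lemma A.1 combines iterated Poincaré inequalities (cf. [29]) with the Poincaré deficit (cf. [30]). The lower bound applies the perturbed test function method [28] to a version of Neal's funnel [27].

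## 3 Preliminaries

### 3.1 Diffusion Models

Client $i\in[K]$ holds a log-concave law $\pi_i$ on $\mathbb R^d$. Degenerate laws are allowed, such as point masses and low-rank Gaussians. The target is $\pi=\sum_iw_i\pi_i$, and we assume $\mathbb E_\pi|X|^2\le R^2$. At noise level $\tau>0$, put
$$p_{i,\tau}=\pi_i*\mathcal N(0,\tau I),\qquad p_\tau=\sum_iw_ip_{i,\tau},\qquad s_{i,\tau}=\nabla\log p_{i,\tau}.$$
We work in these variance-exploding coordinates. A DDPM noise predictor [4] estimates $s_{i,\tau}(x)$ by $-\epsilon_{\theta_i}(\sqrt{\bar\alpha_t}\,x,t)/\sqrt\tau$, where $\tau=(1-\bar\alpha_t)/\bar\alpha_t$.

### 3.2 Cooperative Sampling from the Mixture

The global score is
$$s_\tau=\nabla\log p_\tau=\sum_i\tilde w_is_{i,\tau},\qquad \tilde w_i=w_ip_{i,\tau}/p_\tau .$$
Given levels $\tau_0\ge\dots\ge\tau_T$ and step sizes $\eta_k$, the server draws $x_0\sim\mathcal N(0,\tau_0I)$ and iterates
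$$x_{k+1}=x_k+\eta_ks_{\tau_k}(x_k)+\sqrt{2\eta_k}\,z_k,\qquad z_k\sim\mathcal N(0,I).\tag{1}$$
Let $q_T$ be the law of $x_T$. If estimates $\hat s_k$ replace $s_{\tau_k}$, we write $\hat q_T$ and set
$$\varepsilon_{\rm sc}^2=\sum_k\eta_k\,\mathbb E_{p_{\tau_k}}|\hat s_k-s_{\tau_k}|^2 .$$
With exact weights $\tilde w_i$, Jensen's inequality bounds $\varepsilon_{\rm sc}^2$ by the $w$-average of the clients' errors on their own distributions.

### 3.3 Calculus along the Noise Path

We drop the subscript $\tau$ when it is clear. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm. The $L^m(p_\tau)$ norm is $\|\cdot\|_m$. Define
$$H=\nabla s,\quad V=\Delta p/p,\quad U=\tfrac12V-\tfrac14|s|^2,\quad \ell=-\log\big((2\pi\tau)^{d/2}p\big)\ge0,$$
$$L=\Delta+s\cdot\nabla,\qquad D=\partial_\tau-\tfrac12s\cdot\nabla,\qquad \mathcal B=D-\tfrac12L .$$
Here $D$ is the derivative along the probability flow $\dot x=-s/2$. Since $p\,\mathcal BF=(\partial_\tau-\frac12\Delta)(pF)$, the operator $\mathcal B$ annihilates $s$, $V$ and $\tilde w_i$. Direct computation then gives
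$$Ds=\nabla U,\qquad \mathcal BU=\tfrac14|H|^2,\qquad \mathcal B\ell=\tfrac12|s|^2-\tfrac d{2\tau}.\tag{2}$$

## 4 Proposed Schedule and Its Analysis

### 4.1 Schedule

We use
$$\eta_k=h\tau_k,\qquad \tau_{k+1}=(1-2h^2)\tau_k,\qquad \tau_0\ge R^2,\tag{3}$$
and put
$$\Gamma=\sqrt d\,\min\{K,\sqrt d\},\qquad \Lambda=3+\log\frac{dK\tau_0}{h\tau_T}.$$
Thus $T\le\Lambda/h^2$. In this section and Appendix A, levels lie in $[\tau_T/2,\tau_0]$, and $A\lesssim B$ means $A\le\Lambda^CB$ for a universal $C$. We assume $h\Gamma\Lambda^{C}\le1$ for a sufficiently large universal $C$.

### 4.2 Theoretical Analysis

The analysis has two steps: **(a)** building a small corrector that describes the bias of ULA, and **(b)** showing that ULA follows the corrected path. All proofs are in Appendix A.

**(a) A corrector for heterogeneous clients.** Let $b_{ij}=-\log\int\sqrt{p_ip_j}$, and let $\mu_{ij}=e^{b_{ij}}\sqrt{p_ip_j}$ be the normalized overlap of two clients.

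**Lemma 4.1** (Overlapping clients agree). *For all integers $k\ge0$ and all $m\ge2$,*
$$\big\|\tau^{k/2}\nabla^k\log(p_i/p_j)\big\|_{L^m(\mu_{ij})}\le C_k\,(m+b_{ij})\log^k(2d).$$

Informally, ULA tilts $p$ by $\exp(h(\ell+\tau U))$. The function $\ell+\tau U$ varies by about $\sqrt d$ within a client and, by Lemma 4.1, between overlapping clients. It therefore varies by at most about $K\sqrt d$ along a chain of overlaps. Groups of clients that do not overlap can be centred separately. The next lemma makes this precise.

**Lemma 4.2** (Corrector). *There is a function $\psi_\tau(x)$, smooth in $x$ and locally Lipschitz in $\tau$, such that for $m\le4\Lambda$,*
$$\sup|\psi|+\tau\|D\psi\|_m\lesssim h\Gamma,\qquad \sqrt\tau\,\|\nabla\psi+hs-h\tau\nabla U\|_m\lesssim h^2,$$
$$\sqrt\tau\|\nabla\psi\|_m+\tau\|\nabla^2\psi\|_m+\tau^{3/2}\|\nabla\mathcal B\psi\|_m\lesssim h\sqrt d .$$

**(b) Following the corrected path.** Define
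$$a_k=\tau_k\Big(1-\frac{2h}{1-2h^2}\Big),\qquad \mu_k=(p_{a_k}e^{\psi_{a_k}})*\mathcal N(0,(\tau_k-a_k)I).$$
These finite measures satisfy $|\log(\mu_k/p_{\tau_k})|\le\sup|\psi|$.

**Lemma 4.3** (One round). *There are a vector field $e_k$ and a function $\lambda_k$ with $|\lambda_k|\le1$ such that*
$$\mu_{k+1}=\int\mathcal N\big(x+\eta_ks_{\tau_k}(x)+e_k(x),\,2\eta_kI\big)\,e^{\lambda_k(x)}\mu_k(dx),\tag{4}$$
*where $\|e_k\|_{L^\Lambda(\mu_k)}\lesssim h^3\sqrt{d\tau_k}$ and $\|\lambda_k\|_{L^\Lambda(\mu_k)}\lesssim h^3\Gamma$.*

**Theorem 4.4** (Convergence without bounded dissimilarity). *There is a universal $C$ with the following property. For any $K$ log-concave clients and any weights, if the schedule (3) satisfies $h\Gamma\Lambda^C\le1$, then*
$$D_{\rm KL}(q_T\,\|\,p_{\tau_T})\le\Lambda^C\Big(h^2\Gamma^2+\frac{R^2}{\tau_0}\Big),\qquad {\rm TV}(\hat q_T,p_{\tau_T})\le\Lambda^C\Big(h\Gamma+\frac R{\sqrt{\tau_0}}\Big)+\varepsilon_{\rm sc}.$$
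*In particular, let $\delta\in(0,1)$, $h=\widetilde\Theta(\sqrt\delta/\Gamma)$ and $\tau_0=\widetilde\Theta((R^2+\tau_T)/\delta)$. Then $D_{\rm KL}(q_T\|p_{\tau_T})\le\delta$ after*
$$T=\widetilde O\Big(\frac{d\min\{K^2,d\}}{\delta}\Big)$$
*rounds. The hidden factor is polylogarithmic in $d$, $K$, $1/\delta$ and $R^2/\tau_T$.*

**Remark 4.5.** In $\Gamma$, one may replace $K$ by the number of distinct client laws up to rigid motions (see Appendix A.4). Clients with a common scalar Hessian, as in [1], are translates of one Gaussian. They therefore need $\widetilde O(d/\delta)$ rounds, whatever the value of $\kappa$.

## 5 A Matching Lower Bound

Call a schedule *stable* if it meets two conditions:

1. $0\le\eta_k\le\tau_k/2$ for all $k$.
2. On every Gaussian target $\mathcal N(0,\sigma^2I)$, each coordinate of $x_k$ has variance at most $4(\sigma^2+\tau_k)$.

The second condition asks only that the iterates roughly follow the noise path. By induction, it holds whenever $\tau_k-\tau_{k+1}\le\eta_k\le\tau_k/2$, and in particular for (3).

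**Theorem 5.1** (Lower bound). *There are universal constants $c,d_0>0$ with the following property. Let $K\ge4$ and $d\ge\max\{d_0,\log^{40}(dT)\}$. There is a mixture of $K$ log-concave clients with $R^2\le\sqrt T+3d$ such that every stable $T$-round schedule with $\tau_0\ge d$ and $\tau_T=1$ satisfies*
$$D_{\rm KL}(q_T\|p_1)\ge2\,{\rm TV}(q_T,p_1)^2\ge c\min\Big\{1,\ \frac{d\min\{K^2,d\}}{T\log^{20}(dT)}\Big\}.$$

The scores here are exact, and the schedule may be tuned to the target. The proof is in Appendix B.

## 6 Limitation and Discussion

As in [1], the guarantee is for the mixture at a positive noise level. Our dependence on that level is only logarithmic. Clients that are themselves finite mixtures of log-concave laws are covered, with $K$ counting all components. Arbitrary client laws are not covered.

The KL bound uses the true mixture score. We do not claim that the energy approximation in [1] produces the true weights or scores. Any discrepancy enters through $\varepsilon_{\rm sc}$, which accumulates over rounds.

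Theorem 5.1 is specific to the update (1). For example, the server could draw $i\sim w$ once and query only client $i$. Theorem 4.4 with $K=1$ and convexity of KL show that $\widetilde O(d/\delta)$ rounds then suffice. The factor $\min\{K^2,d\}$ is thus a cost of pooling scores inside ULA.

## 7 Conclusion

Cooperative Langevin sampling from $K$ log-concave clients takes $\widetilde\Theta(d\min\{K^2,d\}/\delta)$ rounds in the worst case. It requires neither similar clients nor an isoperimetric inequality for their mixture.

# Appendix

## A Proofs for Section 4

### A.1 Cited Results and Conventions

**(F1)** Let $\mu=e^{-f}$ be a probability density with $G=\nabla^2f\succ0$. Then ${\rm Var}_\mu F\le\mathbb E_\mu[\nabla F^\top G^{-1}\nabla F]$ [22]. Poincaré inequalities imply exponential concentration [24, §4.4]. Hence, if $|\partial_\theta F|\le A(\theta^\top G\theta)^{1/2}$ for all $\theta$, then $\|F-\mathbb EF\|_{L^m(\mu)}\le CAm$.

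**(F2)** Every log-concave density $p$ on $\mathbb R^d$ satisfies $\|\log p-\mathbb E_p\log p\|_{L^m(p)}\le Cm\sqrt d$ [23].

**(F3)** Suppose a weakly continuous curve of measures solves a continuity equation whose velocity is locally Lipschitz and integrable along the curve. Then the flow of that velocity exists almost everywhere and transports the curve [25, Prop. 8.1.8].

By scaling, we set $\tau=1$ whenever only one level is involved. For $x=X+Z$ with $X\sim\pi$ and $Z$ standard Gaussian, we have $s=-\mathbb E[Z\mid x]$ and $V=\mathbb E[|Z|^2-d\mid x]$. Therefore
$$\|s\|_m+\|V\|_m\le Cm\sqrt d,\tag{A1}$$
and the same bound holds for each client.

### A.2 Proof of Lemma 4.1

**Lemma A.1** (One client). *The matrix $G_i=-\nabla^2\log p_i$ satisfies $0\prec G_i\preceq I$. For all $k\ge1$ and $\theta\in\mathbb R^d$,*
$$|\partial_\theta\nabla^k\log p_i|\le k!\,(\theta^\top G_i\theta)^{1/2}.$$

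*Proof.* Fix $x$. Expectations below are over the posterior of $X\sim\pi_i$ given $x$, which is 1-strongly log-concave. By (F1) and approximation, the form
$$Q(f,g)=\mathbb E[\nabla f\cdot\nabla g]-{\rm Cov}(f,g)$$
is positive semidefinite. Since $G_i=I-{\rm Cov}(X)$, we have $Q(\theta\cdot X,\theta\cdot X)=\theta^\top G_i\theta$. This gives $0\preceq G_i\preceq I$ and the case $k=1$.

For a symmetric $k$-tensor $S$, define the Appell polynomial
$$P_S(X)=\Big\langle S,\nabla_\xi^k\frac{e^{\xi\cdot X}}{\mathbb Ee^{\xi\cdot X}}\Big\rangle\Big|_{\xi=0}.$$
For $k\ge1$ it has mean zero, and $\partial_jP_S=kP_{S(e_j,\cdot)}$. The Poincaré inequality and induction give
$$\mathbb EP_S^2\le\mathbb E|\nabla P_S|^2\le(k!)^2|S|^2.$$
For $k\ge2$ we also have $\mathbb E\nabla P_S=0$, so
$$\langle S,\partial_\theta\nabla^k\log p_i\rangle=\mathbb E[(\theta\cdot X)P_S]=-Q(\theta\cdot X,P_S).$$
Cauchy–Schwarz for $Q$ proves the bound.

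Finally, suppose $\theta^\top G_i(x)\theta=0$ for some $\theta\ne0$. Then all derivatives of the analytic function $\partial_\theta\log p_i$ vanish at $x$, so it is constant. This contradicts the integrability of $p_i$. ∎

*Proof of Lemma 4.1.* Write $g=\log(p_i/p_j)$, $\mu=\mu_{ij}$ and $b=b_{ij}$. The case $k=0$ follows from $\mathbb E_\mu e^{\pm g/2}=e^b$.

The Hessian of $-\log\mu$ is $G=(G_i+G_j)/2\preceq I$. For the Langevin generator $L_\mu$, Bochner's identity therefore gives
$$\mathbb E_\mu(L_\mu f)^2\le\mathbb E_\mu|\nabla^2f|^2+\mathbb E_\mu|\nabla f|^2.$$
Let $n_k=\|\nabla^kg\|_{L^2(\mu)}$. Integrating by parts in each entry,
$$n_{k+1}^2=-\mathbb E_\mu\langle\nabla^kg,L_\mu\nabla^kg\rangle\le n_k(n_{k+2}+n_{k+1}).$$
So the ratio $n_{k+1}/n_k$ drops by at most 1 when $k$ increases by 1. Lemma A.1 also gives $n_N\le2N!\sqrt d$ for $N\ge2$.

Take $N=k+2+\lceil\log_2d\rceil$. If $n_{k+1}>3Nn_k$, then $n_N\ge(2N)^{N-k-1}n_{k+1}$, which forces $n_{k+1}\le N^{k+1}$. In either case $n_{k+1}\le3Nn_k+N^{k+1}$. By induction, $n_k\le C_k(1+b)\log^k(2d)$.

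For $k\ge1$, Lemma A.1 shows that $F=|\nabla^kg|$ satisfies $|\partial_\theta F|\le2k!(\theta^\top G\theta)^{1/2}$. The $L^m$ bound now follows from (F1). ∎

### A.3 Technical Lemmas

In this subsection, $m\ge2$ is at most a fixed power of $\Lambda$, and orders of derivatives are fixed. Let $(\mathsf i,x)$ have joint law $w_ip_i(x)$. Let $\mathsf j$ be a conditionally independent copy of $\mathsf i$ given $x$. The density of $(\mathsf i,\mathsf j,x)$ satisfies
$$p\,\tilde w_i\tilde w_j\le\sqrt{p_ip_j}=e^{-b_{ij}}\mu_{ij}.\tag{A2}$$
Norms of expressions involving $\mathsf i$ or $\mathsf j$ refer to this joint law.

**Lemma A.2** (The mixture is locally close to one client). *The functions $f_i=\log(p/p_i)$ satisfy $\|\nabla^kf_{\mathsf i}\|_m\lesssim1$ for $k\ge0$.*

*Proof.* For $k=0$, write $f_i=\log w_i-\log\tilde w_i$. Each of $w_{\mathsf i}$ and $\tilde w_{\mathsf i}$ is below $t$ with probability at most $Kt$, which gives the claim.

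For $k\ge1$, write $f_i=\log\sum_jw_je^{g_{ji}}$ with $g_{ji}=\log(p_j/p_i)$. The chain rule and Hölder's inequality give
$$|\nabla^kf_i|\le C_k\sum_j\tilde w_j\sum_{l=1}^k|\nabla^lg_{ji}|^{k/l}.$$
We may assume $m\ge\Lambda$. By Jensen's inequality, (A2) and Lemma 4.1,
$$\mathbb E|\nabla^kf_{\mathsf i}|^m\le K^2\sup_{b\ge0}e^{-b}\big(C_k(km+b)\Lambda\big)^{km}.$$
Take $m$-th roots and use $K^{2/m}\le e^2$. ∎

**Lemma A.3** (Derivative bounds). *The fields $s$, $V$, $\nabla U$ and $LU$, and their spatial derivatives, have $L^m$ norm $\lesssim\sqrt d$. Moreover,*
$$\big\|\|H\|_{\rm op}\big\|_m\lesssim1,\qquad \|\nabla|H|^2\|_m+\|D\nabla U\|_m\lesssim\sqrt d,\qquad \|\ell\|_m\lesssim d.$$

*Proof.* Since $\log p=\log p_{\mathsf i}+f_{\mathsf i}$, Lemmas A.1 and A.2 give
$$\Big\|\sup_{|\theta|=1}|\partial_\theta\nabla^k\log p|\Big\|_m\lesssim1\qquad(k\ge1).\tag{A3}$$
This yields the bounds on $\|H\|_{\rm op}$ and $\nabla|H|^2$.

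Call a tensor field *moderate* if it and its derivatives have norm $\lesssim\sqrt d$. By (A1) and (A3), $s$ is moderate, and $Hv$ is moderate whenever $v$ is. Let $\delta v=-{\rm div}\,v-s\cdot v$, acting on one index of $v$. We claim that $\delta v$ is moderate whenever $v$ is. Because $\nabla\delta v=\delta\nabla v-Hv$, it suffices to bound $\|\delta v\|_m$.

This bound is a weak form of Meyer's inequality (cf. [26]), and we include a proof. Regard $v(X+z)$ as a function of $z$, and put $\delta_0v=z\cdot v-{\rm div}\,v$. Then $\delta v=\mathbb E[\delta_0v\mid x]$, so it is enough to bound $\delta_0v$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup in $z$, with generator $-\delta_0\nabla$. Put $a=e^{-t}$ and $b=\sqrt{1-a^2}$. Gaussian integration by parts gives
$$P_t\delta_0v(z)=\tfrac ab\,\mathbb E_{Z'}\big[v(az+bZ')\cdot(bz-aZ')\big].$$
The vectors $aZ+bZ'$ and $bZ-aZ'$ are independent standard Gaussians. Hence $P_t\delta_0$ has $L^m$ operator norm at most $C\sqrt m\,a/b$.

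Using $\nabla\delta_0v=v+\delta_0\nabla v$ and $P_t\delta_0=e^{-t}\delta_0P_t$, we get
$$P_{1/d}\,\delta_0v=\int_{1/d}^\infty\Big(P_t\delta_0v+e^{-t/2}(P_{t/2}\delta_0)^2\nabla v\Big)dt .$$
This has norm at most $Cm\log(2d)(\|v\|_m+\|\nabla v\|_m)$. Also,
$$\|\delta_0v-P_{1/d}\delta_0v\|_m\le d^{-1}\|\delta_0\nabla\delta_0v\|_m\lesssim\sqrt d,$$
because each $\delta_0$ costs at most a factor $|Z|+\sqrt d$. This proves the claim.

It follows that $V=-\delta s$, $\nabla U=\frac12(\nabla V-Hs)$ and $LU=-\delta\nabla U$ are moderate. The bound on $D\nabla U$ follows from (2), which gives
$$D\nabla U=\nabla\big(\tfrac14|H|^2+\tfrac12LU\big)+\tfrac12H\nabla U.$$

Finally, $\mathbb E[e^\ell(1+|x|^2)^{-d}]=(2\pi)^{-d/2}\int(1+|x|^2)^{-d}dx\le2$, and $\mathbb E(1+|x|^2)\le e^{C\Lambda}$. Markov's inequality gives $\mathbb P(\ell>d(C\Lambda+t)+t)\le3e^{-t}$. Hence $\|\ell\|_m\lesssim d$. ∎

### A.4 Proof of Lemma 4.2

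Let $\varphi=\ell+\tau U$. By (2),
$$\chi:=\tau\mathcal B\varphi=\tfrac14\big(\tau|s|^2+\tau^2|H|^2-2d\big)+\tfrac\tau2V .$$
Define $\varphi_i$ and $\chi_i$ in the same way from $p_i$, and let $\bar\varphi_i(\tau)$ and $\bar\chi_i(\tau)$ be their means under $p_i$. The identity $\frac d{d\tau}\int pF=\int p\,\mathcal BF$, applied to client $i$, gives $\tau\bar\varphi_i'=\bar\chi_i$.

*Step 1: concentration.* By Lemma A.1 and (F1), $|s_i|$ and $|H_i|$ lie within $Cm$ of their means in $L^m(p_i)$. These means are at most $\sqrt d$. Together with (F2) and (A1), this gives
$$\|\varphi_i-\bar\varphi_i\|_{L^m(p_i)}+\|\chi_i-\bar\chi_i\|_{L^m(p_i)}\le Cm^2\sqrt d.\tag{A4}$$
Lemma A.2 bounds $\ell-\ell_{\mathsf i}$, $s-s_{\mathsf i}$ and $H-H_{\mathsf i}$ by $\lesssim1$, and (A1) bounds $V$ and $V_{\mathsf i}$. Therefore
$$\|\varphi-\bar\varphi_{\mathsf i}\|_m+\|\chi-\bar\chi_{\mathsf i}\|_m\lesssim\sqrt d.\tag{A5}$$

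*Step 2: linked clients.* Say that $i$ and $j$ are *linked* at level $\tau$ if $b_{ij}(\tau)\le\Lambda^3$. For a linked pair, Cauchy–Schwarz gives $\mu_{ij}(E)\le e^{\Lambda^3}p_i(E)^{1/2}$ for every event $E$.

Apply Markov's inequality to (A1) and (A4) with $m=3\Lambda^3$. With $\mu_{ij}$-probability at least $0.9$, the quantities $|\varphi_i-\bar\varphi_i|$, $|\chi_i-\bar\chi_i|$, $|V_i|$, $|s_i|$, $|H_i|$ and their analogues for $j$ are all $\lesssim\sqrt d$. By Lemma 4.1, with probability at least $0.9$ we also have
$$|\ell_i-\ell_j|+|s_i-s_j|+|H_i-H_j|\lesssim1.$$
Evaluating at a point where both events hold gives
$$|\bar\varphi_i-\bar\varphi_j|+|\bar\chi_i-\bar\chi_j|\lesssim\sqrt d.\tag{A6}$$

*Step 3: centring.* Suppose first that $K\le\sqrt d$. By data processing, $b_{ij}$ is nonincreasing in $\tau$. So the connected components of the link graph can only split as $\tau$ decreases. Let $r(i,\tau)$ be the least index in the component of $i$, and define
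$$c_i(\tau)=\bar\varphi_{r(i,\tau_0)}(\tau_0)-\int_\tau^{\tau_0}\bar\chi_{r(i,t)}(t)\frac{dt}t,\qquad c=\sum_i\tilde w_ic_i .$$
Clients linked at level $\tau$ are linked at all higher levels, so they have the same $c_i(\tau)$ and $c_i'(\tau)$. Summing (A6) along a path of fewer than $K$ links, and integrating in $\tau$, gives
$$|c_i-\bar\varphi_i|+|\tau c_i'-\bar\chi_i|\lesssim K\sqrt d=\Gamma.$$
Congruent clients have the same $\bar\varphi_i$ and $\bar\chi_i$, so the part of a path between two of them can be skipped. This justifies Remark 4.5.

By (A5), $\|\varphi-c_{\mathsf i}\|_m+\|\chi-\tau c'_{\mathsf i}\|_m\lesssim\Gamma$. Since $\mathcal Bc=\sum_i\tilde w_ic_i'$, conditioning on $x$ gives
$$\|\varphi-c\|_m+\tau\|\mathcal B(\varphi-c)\|_m\lesssim\Gamma.\tag{A7}$$

By (A2), $\mathsf i$ and $\mathsf j$ are unlinked with probability at most $K^2e^{-\Lambda^3}$. For $m\le16\Lambda$, Hölder's inequality therefore yields
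$$\|c_{\mathsf i}-c_{\mathsf j}\|_m+\tau\|c'_{\mathsf i}-c'_{\mathsf j}\|_m\lesssim\Gamma\,(K^2e^{-\Lambda^3})^{1/(2m)}\lesssim h^2/d.$$
For $k\ge1$ we have $\nabla^kc=\sum_i(c_i-c)\nabla^k\tilde w_i$, where $\tilde w_i=w_ie^{-f_i}$. The same formula holds for $\mathcal Bc$, with $c_i'$ in place of $c_i$. By Lemma A.2, the fields $\nabla c$, $\nabla^2c$, $\nabla\mathcal Bc$ and $Lc$ thus have $L^{8\Lambda}$ norm $\lesssim h$ in units where $\tau=1$.

If $K>\sqrt d$, take $c=0$. Then $\Gamma=d$, and (A7) follows from Lemma A.3.

*Step 4: truncation.* Let $\psi^\circ=h(\varphi-c)$. Note that $\nabla\varphi=-s+\tau\nabla U$, $L\varphi=-V+\tau LU$ and $D=\mathcal B+\frac12L$. By Lemma A.3 and Step 3, $\psi^\circ$ has all the required properties except the uniform bound.

By (A7) with $m=\Lambda^3$, there is a constant $B$ with $h\le B\lesssim h\Gamma$ such that $\mathbb P(|\psi^\circ|\ge B)\le e^{-\Lambda^3}$ at every level. Let $\Phi$ be a fixed smooth compactly supported function equal to the identity on $[-1,1]$. Put $\psi=B\,\Phi(\psi^\circ/B)$.

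Each derivative in the lemma changes only on $\{|\psi^\circ|\ge B\}$. By the chain rule, it changes by a function of $L^{8\Lambda}$ norm at most $e^{C\Lambda}$. The change in $L^{4\Lambda}$ is therefore at most $e^{C\Lambda-\Lambda^2/8}\lesssim h^2$. ∎

### A.5 Proof of Lemma 4.3

Scale so that $\tau_k=1$, and write $a=a_k$ and $a'=a_{k+1}$. Then
$$1-a=2h+O(h^3),\qquad 1-a'=2h+2h^2,\qquad a-a'=2h^2a.$$
For $r\in[a,1]$, define
$$\rho_r=(p_ae^{\psi_a})*\mathcal N(0,(r-a)I),\qquad g_r=\nabla\log(\rho_r/p_r).$$
For $r<a$, set $g_r=0$. The densities $\rho_r$ and $p_r$ are within a factor 2 of each other.

*Step 1: $g$ is close to $\nabla\psi$.* Let $\zeta=g-\nabla\psi$, so that $\zeta_a=0$. We have $\rho\zeta=\nabla\rho-\rho(s+\nabla\psi)$, $\mathcal Bs=0$ and $\mathcal B\nabla\psi=\nabla\mathcal B\psi+H\nabla\psi$. Hence
$$(\partial_r-\tfrac12\Delta)(\rho\zeta)=-\rho\big[\nabla\mathcal B\psi-\nabla^2\psi\,\nabla\psi-(H+\nabla^2\psi)\zeta\big].$$
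Duhamel's formula and Jensen's inequality give, for $m\le2\Lambda$,
$$\sup_r\|\zeta_r\|_m\lesssim h\big(h\sqrt d+\sup_r\|\zeta_r\|_{2m}\big).$$
The field $\nabla\log\rho_r$ is a conditional expectation of $s_a+\nabla\psi_a$, so $\|\zeta_r\|_{4\Lambda}\lesssim\sqrt d$. Applying the last inequality twice yields
$$\|\zeta_r\|_{2\Lambda}\lesssim h\sqrt d,\qquad\|\zeta_r\|_\Lambda\lesssim h^2\sqrt d.$$
In particular, $\|g_r\|_{2\Lambda}\lesssim h\sqrt d$.

*Step 2: transport.* Solve $\dot x_r=-\frac12(s_r+g_r)(x_r)$ backwards from $x_1=x$ to $r=a'$. By (F3), this flow maps $\mu_k=\rho_1$ to $\rho_r$ for $r\ge a$. Below $a$, it is the probability flow of $p$. So the image of $\mu_k$ is at most $2p_r$ at every level.

Put
$$\lambda_k(x)=\psi_{a'}(x_{a'})-\psi_a(x_a),\qquad e_k(x)=x_{a'}-x-hs_1(x).$$
The map $x\mapsto x_{a'}$ sends $e^{\lambda_k}\mu_k$ to $p_{a'}e^{\psi_{a'}}$. Since $\tau_{k+1}-a'=2h$, this proves (4). Also $|\lambda_k|\le2\sup|\psi|\le1$, and
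$$\|\lambda_k\|_\Lambda\lesssim\int_{a'}^a\|D\psi\|_\Lambda\,dr\lesssim h^3\Gamma.$$

*Step 3: cancellation.* Along the flow,
$$\tfrac d{dr}s_r(x_r)=\nabla U-\tfrac12Hg,\qquad \tfrac d{dr}\nabla U_r(x_r)=D\nabla U-\tfrac12\nabla^2U\,g .$$
Below, $s$ and $\nabla U$ are evaluated at $(1,x)$, and $O(\cdot)$ is an $L^\Lambda(\mu_k)$ bound up to powers of $\Lambda$. Lemmas A.3 and 4.2, Step 1 and $h\sqrt d\le1$ give
$$\nabla U_r(x_r)=\nabla U+O(h\sqrt d),\qquad s_r(x_r)=s-(1-r)\nabla U+O(h^2\sqrt d),$$
$$g_r(x_r)=-hs+h\nabla U+O(h^2\sqrt d)\quad(r\ge a).$$
Integrating the velocity,
$$x_{a'}-x=(h+h^2)s-h^2\nabla U+h(-hs+h\nabla U)+O(h^3\sqrt d)=hs+O(h^3\sqrt d).$$
This is the bound on $e_k$. ∎

### A.6 Proof of Theorem 4.4

Write $p=p_{\tau_T}$. Let $\beta=e^{-N\Lambda}$, where $N$ is a large universal constant. By Lemma 4.3 and Markov's inequality, outside a set $E_k$ with $\mu_k(E_k)\le\beta$ we have
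$$|e_k|\lesssim h^3\sqrt{d\tau_k},\qquad|\lambda_k|\lesssim h^3\Gamma.$$
Let $\check e_k$ and $\check\lambda_k$ be these functions set to zero on $E_k$. Since $T\le\Lambda/h^2$,
$$\sum_k\sup|\check e_k|^2/\eta_k\lesssim h^3d,\qquad \sum_k\sup|\check\lambda_k|\lesssim h\Gamma.\tag{A8}$$

*Step 1: a reference chain.* Let $\check q$ be the final law of (1) when it starts from $p_{\tau_0}$ and $\check e_k$ is added to each step. Let $\check\mu_T$ be the result of iterating (4) from $\mu_0$ with $\check e_k$ and $\check\lambda_k$.

Telescoping gives $\|\check\mu_T-\mu_T\|_{L^1}\le CT\beta$. Both $|\log(\check\mu_T/\check q)|$ and $|\log(\mu_T/p)|$ are $\lesssim h\Gamma$. So the Hellinger distance $\mathsf H$ and every set $A$ satisfy
$$\mathsf H(\check q,p)\lesssim h\Gamma,\qquad \check q(A)\le C(p(A)+T\beta).\tag{A9}$$

Jensen's inequality gives $q_0/p_{\tau_0}\le\exp((R^2/2-x\cdot\mathbb EX)/\tau_0)$, and hence $1+\chi^2(q_0\|p_{\tau_0})\le e^{R^2/\tau_0}$. Multiplying the Gaussian likelihood ratios of the steps,
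$$1+\chi^2(q_T\|\check q)\le\exp\Big(\frac{R^2}{\tau_0}+\sum_k\frac{\sup|\check e_k|^2}{2\eta_k}\Big).$$
With (A8) and (A9), this gives $\mathsf H^2(q_T,p)\lesssim h^2\Gamma^2+R^2/\tau_0$. The set $A=\{q_T>p/\beta\}$ has $p(A)\le\beta$, so Cauchy–Schwarz also gives $q_T(A)\le C\sqrt{T\beta}$.

*Step 2: from Hellinger to KL.* The inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ implies
$$D_{\rm KL}(q_T\|p)\le C\log(1/\beta)\,\mathsf H^2(q_T,p)+q_T(A)^{1/2}\,\|\log_+(q_T/p)\|_{L^2(q_T)}.$$
It suffices to bound the last norm by $e^{C\Lambda}$ with $C$ independent of $N$.

Since $q_T\le(4\pi\eta_{T-1})^{-d/2}$, we have $\log(q_T/p)\le\ell_{\tau_T}+d\Lambda$. Consider the function $F_\tau=\sqrt{2\tau\ell_\tau}$.

- We have $F_\tau^2(x)=-2\tau\log\mathbb Ee^{-|x-X|^2/2\tau}$. So $F_\tau$ is nondecreasing in $\tau$ and at most $|x|+R$.
- We have $\ell\ge0$ and $\nabla^2\ell\preceq I/\tau$. So $F_\tau$ is 1-Lipschitz, and the drift step in (1) does not increase it.

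Thus $F_{\tau_T}(x_T)\le|x_0|+R+\sum_k\sqrt{2\eta_k}|z_k|$. It follows that $\|\ell_{\tau_T}\|_{L^2(q_T)}\le CT^2d\tau_0/\tau_T\le e^{C\Lambda}$. This proves the KL bound.

*Step 3: score error.* Modify the reference chain so that, from the first $k$ with $x_k\in E_k$, it follows the algorithm with $\hat s$. By (4), (A8) and induction, the law of the unswitched part is at most $2p_{\tau_k}$ at time $k$. So a switch has probability at most $CT\beta$.

By the chain rule, the KL divergence from the modified chain to the algorithm started at $p_{\tau_0}$ is at most
$$\sum_k\frac{\sup|\check e_k|^2}{2\eta_k}+\varepsilon_{\rm sc}^2.$$
Pinsker's inequality, (A9) and ${\rm TV}(q_0,p_{\tau_0})\le R/(2\sqrt{\tau_0})$ give the TV bound. ∎

## B Proof of Theorem 5.1

Notation in this appendix is local. The symbols $O(\cdot)$ and $\lesssim$ hide only universal constants, and $c$ is a small positive universal constant.

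### B.1 The Clients

Put $n=d-1$, $\Lambda=\log(dT)$, and
$$\alpha=\Lambda^{-10}\min\{K/\sqrt n,1\},\qquad \sigma^2=\max\{\sqrt T,\alpha n\},\qquad\gamma=\alpha/\sigma,\qquad\varepsilon=\alpha n/\sigma^2\le1.$$
Then $\gamma n\le\sigma$, $\gamma^2n\le\alpha$ and $\sigma^2\ge\Lambda^{10}$. We will prove ${\rm TV}(q_T,p_1)\gtrsim\varepsilon$. The theorem then follows from Pinsker's inequality.

Let $v(\theta)=1+\gamma\theta$ for $|\theta|\le\sigma\Lambda$, extended continuously by constants. The target is the law of $(\theta,y)\in\mathbb R\times\mathbb R^n$, where
$$\theta\sim\mathcal N(0,\sigma^2),\qquad y\mid\theta\sim\mathcal N(0,v(\theta)I_n).$$
Its second moment is at most $\sigma^2+2n\le\sqrt T+3d$.

The restrictions to $\theta>\sigma\Lambda$ and to $\theta<-\sigma\Lambda$ are truncated Gaussians, and they form two clients. Split the remainder using the $K-2$ piecewise linear hat functions $B_i$ on the grid of mesh $\Delta=2\sigma\Lambda/(K-3)$. On its support, piece $i$ has log-density
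$$\log B_i(\theta)-\frac{\theta^2}{2\sigma^2}-\frac n2\log v(\theta)-\frac{|y|^2}{2v(\theta)}+{\rm const}.$$
The last variable term is concave because $v$ is affine there. Also, $\log B_i$ is $\Delta^{-2}$-strongly concave, while $(-\frac n2\log v)''\le2n\gamma^2\le\Delta^{-2}$. So all $K$ clients are log-concave.

### B.2 Scores and Posterior Estimates

Write a noisy point as $(u,y)$, and let $Y=|y|^2$. At level $\tau\ge1$, put
$$W=\sigma^2+\tau,\qquad\rho=\sigma^2/W,\qquad\bar a=1+\tau,$$
$$a_\theta=\tau+v(\theta),\qquad\xi_\theta=Y/a_\theta-n,\qquad\beta_\theta=\frac{v'(\theta)}{2a_\theta}.$$
Let $a$ and $\xi$ be the values of $a_\theta$ and $\xi_\theta$ at $\theta=\rho u$. Let $\hat u=\rho u/\sigma$ and $\Xi=\sqrt n+|\xi|$.

The posterior $\langle\cdot\rangle$ of $\theta$ is proportional to $\mathcal N(\rho u,\rho\tau)$ times a likelihood with log-derivative $\beta_\theta\xi_\theta$. Integration by parts gives
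$$\langle(\theta-\rho u)F\rangle=\rho\tau\langle F'+\beta_\theta\xi_\theta F\rangle.\tag{B1}$$
The two components of the score are
$$s_u=\frac{\langle\theta\rangle-u}\tau=-\frac uW+\rho\langle\beta_\theta\xi_\theta\rangle,\qquad s_y=-gy,\quad g=\langle1/a_\theta\rangle .$$

Call a state *good* if $|\hat u|\le\Lambda/2$ and $|\xi|\le n$. We claim that at good states,
$$\langle(\xi_\theta-\xi)^2\rangle\lesssim\alpha\Xi^2,\qquad \langle\beta_\theta\xi_\theta\rangle=\frac\gamma{2a}\langle\xi_\theta\rangle+O(\gamma^3\Xi^2).\tag{B2}$$

To prove this, write $\theta=\rho u+\sqrt{\rho\tau}\,\zeta$. Then $|\xi_\theta-\xi|\lesssim n\gamma|\zeta|$. The log-likelihood has $\zeta$-derivative $O(\gamma|\xi|/\sqrt{\bar a}+\alpha|\zeta|)$. Applying (B1) to $F=\zeta^{2m-1}$ gives
$$\langle\zeta^{2m}\rangle^{1/2m}\lesssim\sqrt m+\gamma|\xi|/\sqrt{\bar a}.$$
The case $m=1$ proves the first bound in (B2).

Since $\rho\tau\le\sigma^2$ and $\gamma n\le\sigma$, the same estimate shows that $(\theta-\rho u)/\sigma$ is sub-Gaussian. So $|\theta|>\sigma\Lambda$ has posterior probability at most $e^{-c\Lambda^2}$. Up to an error $O(\gamma^3n)$, we may therefore replace $v'$ by $\gamma$ and $a_\theta-a$ by $\gamma(\theta-\rho u)$:
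$$\langle\beta_\theta\xi_\theta\rangle=\frac\gamma{2a}\langle\xi_\theta\rangle-\frac{\gamma^2}{2a}\Big\langle(\theta-\rho u)\frac{\xi_\theta}{a_\theta}\Big\rangle+O(\gamma^3n).$$
By (B1), the last average is $O(\gamma\Xi^2)$. This proves (B2).

### B.3 A Dominated Chain

Under (1), the pair $(u,Y)$ is a Markov chain. The posterior of $\theta$ has a monotone likelihood ratio in both $u$ and $Y$. Hence $u+\eta s_u$ and $(1-\eta g)^2Y$ are nondecreasing in $(u,Y)$. Noncentral chi-squared laws increase stochastically with their noncentrality, so the transition kernel is monotone for the coordinatewise order. Consequently, any chain whose moves are dominated at every state ends stochastically below ULA.

Split each round into a *Langevin move* at a fixed level and a *level move* with $\eta=0$. If necessary, split one level move so that level 3 is visited. Index the resulting moves, at most $2T+1$ of them, by $j$. Given numbers $\vartheta_j\ge0$, move $j$ of the comparison chain is
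$$u^+=u+\eta s_u+\sqrt{2\eta}\,z,\qquad Y^+=\big|\sqrt{1-2\eta g+\vartheta_j}\;y+\sqrt{2\eta}\,z'\big|^2.$$
After a level move, we also multiply $Y^+$ by the ratio of the new value of $a$ to the old one. The change of level then leaves $\xi$ unchanged.

Note that $\partial_\tau a\ge1-\alpha\Lambda\ge\frac12$. The comparison chain is therefore dominated by ULA if $\vartheta_j=0$ above level 3 and, at levels at most 3,
$$\vartheta_j\le\eta_j^2/25\ \text{ on Langevin moves},\qquad \vartheta_j\le(\tau_j-\tau_{j+1})/10\ \text{ on level moves}.$$

Fix a small universal constant $\vartheta\le1/100$. We choose the $\vartheta_j$ according to two cases.

- Suppose the step sizes at levels at most 3 sum to at most $\sigma^2$. At those levels, put $\vartheta_j=\vartheta(\tau_j-\tau_{j+1})/2$.
- Otherwise, take a final segment of moves whose step sizes sum to a value in $[\sigma^2/2,\sigma^2]$. On this segment, $\sum\eta_j^2\ge\sigma^4/(4T)\ge1/4$. Put $\vartheta_j=\vartheta\eta_j^2/\sum_i\eta_i^2$ there.

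All other $\vartheta_j$ are zero. In both cases domination holds and $\sum_j\vartheta_j=\vartheta$. The nonzero $\vartheta_j$ lie in a final segment with levels at most 3 and total step size at most $\sigma^2$. From now on, we study the comparison chain.

### B.4 The Radial Coordinate

Put $t=\eta/W$ and $h=\eta/\bar a$. Then $\eta\rho=t\sigma^2$ and $\alpha nt/\bar a\le h\le\frac12$. Define
$$G_0=u_0,\qquad G_{j+1}=(1-t_j)G_j+\sqrt{2\eta_j}\,z_j.$$
This is ULA on the target $\mathcal N(0,\sigma^2)$. By stability, $G_j$ is a centred Gaussian of variance at most $4W_j$.

All martingale increments below are conditionally sub-exponential and carry deterministic weights. We set them to zero from the first bad state onwards. By Bernstein's inequality and a union bound, the following hold outside an event of probability $e^{-c\Lambda^2}$:

- $|z_j|\le\Lambda/4$ and $\rho_j|G_j|/\sigma\le\Lambda/4$ for all $j$;
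- $|\xi_0|\lesssim\sqrt n\Lambda^2$, where we use $\tau_0\ge d$;
- each weighted martingale sum is at most $\Lambda^2$ times its stated scale.

We work on this event and show by induction that every state is good.

From a good state, the increment of $\hat u$ is
$$\mathsf d=-t\hat u+\frac{\eta\rho^2}\sigma\langle\beta_\theta\xi_\theta\rangle+\sqrt{2\rho t}\,z .$$
The middle term is $O(\alpha t\Xi/\bar a)=O(1)$. So the move stays in the region where $a=\bar a+\alpha\hat u$, and $\mathsf d^2\lesssim t(\Lambda^2+\alpha\Xi^2/n)$. Also,
$$Y^+=\bar Y+M+\vartheta_jY,\qquad\bar Y=Y-2\eta\langle\xi_\theta\rangle .$$
Here $M$ is driven by $z'$, is centred, and has scale $\sqrt{\eta\bar an}$.

Expanding $1/a$ to first order in $\mathsf d$ and using (B2), we get
$$\xi^+=(1-2h)\xi+N+O(h\Xi/\Lambda)+O(\vartheta_jn).$$
The term $N=M/a(u^+)-\alpha\bar Y\sqrt{2\rho t}\,z/a^2$ is centred and has scale $\sqrt{hn}$.

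Let $\xi^\circ$ solve $\xi^\circ_{j+1}=(1-2h_j)\xi_j^\circ+N_j$ with $\xi^\circ_0=\xi_0$. Its martingale part has scale $\sqrt n$, so $|\xi_j^\circ|\lesssim\sqrt n\Lambda^2$. The difference $e=\xi-\xi^\circ$ satisfies
$$|e^+|\le(1-h)|e|+O(h\sqrt n\Lambda^2+\vartheta_jn).$$
Therefore
$$\Xi_j\lesssim\sqrt n\Lambda^2+nl_j,\qquad\text{where } l_0=0,\quad l_{j+1}=(1-h_j)l_j+\vartheta_j.\tag{B3}$$
We have $l_j\le\vartheta$ and $\sum_jh_jl_j\le\vartheta$, and $l_j=0$ above level 3. Hence $\sum_jt_jl_j\lesssim\sigma^{-2}$. For small $\vartheta$ and large $d_0$, (B3) gives $|\xi_j|\le n/2$.

### B.5 The Slow Coordinate

Define
$$\Psi=u+A\xi,\qquad A=\frac{\rho\gamma}{4+n\rho^2\gamma^2/a},\qquad\text{so that}\qquad\rho\gamma\Big(1-\frac{An\rho\gamma}a\Big)=4A.\tag{B4}$$
The function $J(u,Y)=A\xi$ is affine in $Y$. Hence
$$J(u^+,Y^+)-J(u,Y)=-\frac{2\eta A}a\langle\xi_\theta\rangle+\frac Aa(u^+)\,(M+\vartheta_jY)+J(u^+,\bar Y)-J(u,\bar Y).$$
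Taylor's formula in $\hat u$ gives
$$J(u^+,\bar Y)-J(u,\bar Y)=\Big(-\frac{An\alpha}a+O(\gamma\alpha\Xi)\Big)\mathsf d+O(\gamma\alpha^2n\,\mathsf d^2).$$

Now add the increment of $u$. By (B2) and (B4), the terms proportional to $\langle\xi_\theta\rangle$ cancel exactly. What remains is
$$\Psi^+=(1-t)\Psi+\sqrt{2\eta}\,z+\frac Aa(u^+)(M+\vartheta_jY)+O(\gamma\alpha n)\sqrt t\,z+O\big(t\gamma(\alpha\Lambda n+\alpha^2\Xi^2+\Xi)\big),$$
where the coefficient of $\sqrt t\,z$ is predictable. A change of level adds $(A_{\rm new}-A_{\rm old})\xi$, and $|\partial_\tau A|\lesssim\gamma(\rho/W+\alpha/\bar a^2)$.

Unroll this recursion up to move $k$ with weights $\omega_j=\prod_{j<i<k}(1-t_i)$, which satisfy $\sum_j\omega_jt_j\le1$. By (B3), the errors are bounded as follows.

- The last term of the recursion contributes $\lesssim\gamma n(\alpha\Lambda+\Lambda^2/\sqrt n+\sigma^{-2})$.
- The terms in $\sqrt t\,z$ form a martingale sum of scale $\gamma\alpha n$.
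- The initial value of $J$ and the changes of level contribute $\lesssim\gamma\sqrt n\Lambda^2+\gamma n(\sigma^{-2}+\alpha)$.

Each of these is $O(\gamma n/\Lambda)$. Thus
$$\Psi_k=G_k+\mathsf M_k+\mathsf S_k+O(\gamma n/\Lambda),\tag{B5}$$
where
$$\mathsf M_k=\sum_{j<k}\omega_j\frac Aa(u_{j+1})M_j,\qquad\mathsf S_k=\sum_{j<k}\omega_j\frac Aa(u_{j+1})\vartheta_jY_j .$$
The sum $\mathsf M_k$ has scale $\alpha\sqrt n$, and $0\le\mathsf S_k\lesssim\gamma n\le\sigma$. It follows that $|u_k-G_k|\lesssim\sigma$, so $|\hat u_k|\le\Lambda/4+O(1)$. Together with $|\xi_k|\le n/2$, this closes the induction.

### B.6 Conclusion of the Proof

At the final time, the weights on the final segment satisfy $\omega_j\ge e^{-2}$. On that segment we also have $A\gtrsim\gamma$ and $Y_j\gtrsim n$. Hence $\mathsf S\gtrsim\vartheta\gamma n$. By (B5), there is a universal $c_1\in(0,1)$ such that, outside the exceptional event,
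$$\Psi/\sigma\ge(G+\mathsf M)/\sigma+c_1\varepsilon.$$

At level 1, consider the test function
$$f=\tanh\Big(\frac{u+A\min\{\xi,n\}}\sigma\Big).$$
It is nondecreasing in $Y$. It is also nondecreasing in $u$, because $|\partial_u(A\min\{\xi,n\})|\lesssim\gamma^2n\le\alpha$.

The variable $G$ is determined by $u_0$ and $(z_j)$, and $\mathsf M$ has mean zero given these. Moreover, $\mathbb E\mathsf M^2/\sigma^2\lesssim\alpha\varepsilon$. Domination and Taylor's formula now give
$$\mathbb E_{q_T}f\ge\mathbb E\tanh(G/\sigma+c_1\varepsilon)-O(\alpha\varepsilon)-2e^{-c\Lambda^2}\gtrsim\varepsilon .$$
The last step uses that $G/\sigma$ is a centred Gaussian of variance at most 8, and that $\varepsilon\ge T^{-1/2}$.

Under $p_1$, the coordinate $u$ is symmetric, $\xi_\theta$ is a centred chi-squared variable with $n$ degrees of freedom, and $\theta-\rho u\sim\mathcal N(0,\rho)$. So $\mathbb E|\xi|\lesssim\sqrt n+n\gamma\lesssim\sqrt n$, and
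$$|\mathbb E_{p_1}f|\lesssim\gamma\sqrt n/\sigma=\varepsilon/\sqrt n.$$
Since $|f|\le1$, we conclude that ${\rm TV}(q_T,p_1)\gtrsim\varepsilon=\min\{1,\alpha n/\sqrt T\}$. ∎
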